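\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Degenerate Noise Can Select Saddle Points]{Degenerate Noise Can Select Saddle Points: Time Averages of Fast-Slow SDEs with Slowly Increasing Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which equilibria of the averaged ODE can attract the time averages of a dissipative fast-slow SDE with degenerate noise and scale-separation parameter $\eps_t\to0$. For a constant diffusion matrix and an initial condition with a density, we prove that almost surely the divergence of the averaged vector field has non-positive mean under every limit of the occupation measures. For gradient systems in this class and $\liminf\eps_t\log t>0$, this is the only restriction on a non-degenerate Hessian: some such system spends, with positive probability, asymptotically all of its time at a critical point with Hessian $H$ if and only if $\tr H\ge0$. Thus vanishing noise can select a saddle point with a single stable direction, in any dimension $d\ge2$. We also study the heavy ball method for reflection symmetric planar losses with noise parallel to the axis. If there are three critical points and the saddle is the deepest well of the quasi-potential on the axis, we find the critical logarithmic schedule beyond which the saddle receives a positive fraction of the time, and we compute this fraction.
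\end{abstract}

\maketitle

\section{Introduction}

Many learning algorithms update a parameter with the output of a second, faster process, such as a momentum variable or a Markov chain sampler. A continuous-time model for such an algorithm is the \emph{fast-slow SDE}
\begin{align}\label{eq:fs}
\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\frac1{\eps_t}g(X_t,Y_t)\,dt+\frac1{\sqrt{\eps_t}}\sigma(X_t,Y_t)\,dW_t,
\end{cases}
\end{align}
in which $\eps_t$ plays the role of the learning rate. By the averaging principle \cite{Kha68,FW12}, the slow variable $X$ follows an averaged ODE $\dot{\mathbf x}=\bar f(\mathbf x)$ on bounded time intervals when $\eps_t$ is small. In optimization, $\bar f=-\nabla L$ for a loss function $L$.

Kassing and Miwa \cite{KM26} proved a strong averaging principle for \eqref{eq:fs} with $\eps_t\to0$. They assume dissipativity instead of ellipticity, because symmetries of the parametrization often make the noise degenerate. For sufficiently fast decay of $\eps_t$, they obtain that $X$ is an asymptotic pseudo-trajectory of the averaged ODE. Without any rate of decay, they show that a limit in probability of $X_t$ is a zero of $\bar f$ \cite[Corollaries 2.2 and 2.3]{KM26}. This leaves open which zeros are selected, and in particular whether they are local minima of $L$.

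The available theory suggests that they are. Convergence of a stochastic approximation to a linearly unstable equilibrium is impossible if the noise excites an unstable direction \cite{Pem90,Ben99}, and stable manifold arguments give avoidance results without excitation \cite{MB26,QMMZ26}. If the noise decays too slowly for the trajectories to converge, or is small and constant, one studies occupation measures and invariant measures instead. Their limits are invariant under the ODE \cite{BS00}, and under suitable non-degeneracy conditions on the noise they do not charge unstable equilibria \cite{FW12,FP99,BH99}. Multiplicative noise can stabilize a saddle point \cite{ACW83,CKYG23}, but those results need an intensity that is large compared with the instability.

We show that for degenerate noise the expected answer is wrong, even though the intensity tends to zero. For a constant diffusion matrix we also identify the correct condition. It constrains the \emph{sum} of the eigenvalues of the Hessian, and not the smallest one.

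The reason is that degenerate noise can carry the process over a barrier without moving it off an invariant manifold. The distance to that manifold then stores the contraction that the process has experienced so far. This contraction can later be spent on an equally long stay at a saddle point.

Several ingredients have known counterparts. Time averages that concentrate on saddles occur for attracting homoclinic and heteroclinic cycles, starting with Bowen's example; see \cite{Gau92,Tak94,KrM95,GGS22}, and \cite{BRY25} for degenerate diffusions of fixed intensity. Our averaged equations are gradient flows of Morse functions and have no such cycles. The upper bound below is a form of Ruelle's positivity of entropy production \cite{Rue96} for the slow directions alone. The heavy ball result is related to on-off intermittency \cite{PST93} and to the vanishing of mean growth rates in stochastic persistence \cite{SBA11}.

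We work in the setting of \cite{KM26}. The variables $X$ and $Y$ take values in $\R^{d_1}$ and $\R^{d_2}$. The process $W$ is a $d_2$-dimensional Brownian motion for a filtration $(\cF_t)_{t\ge0}$ satisfying the usual conditions, and $(X_0,Y_0)$ is $\cF_0$-measurable.

\begin{assumption}\label{as:reg}
The maps $f$, $g$, $\sigma$ are bounded on $\{y=0\}$. Their derivatives $D_x$, $D_y$, $D^2_{y,x}$, $D_y^2$ exist and are jointly continuous and bounded. There is a $\beta>0$ such that for all $x,y_1,y_2$
\[
\langle y_1-y_2,g(x,y_1)-g(x,y_2)\rangle+\tfrac12|\sigma(x,y_1)-\sigma(x,y_2)|_F^2\le-\beta|y_1-y_2|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:eps}
The schedule $(\eps_t)_{t\ge0}$ is positive, continuous and non-increasing, and $\eps_t\to0$.
\end{assumption}

Under Assumption~\ref{as:reg}, the frozen equation $d\hat Y=g(x,\hat Y)\,dt+\sigma(x,\hat Y)\,d\hat W$ has a unique invariant distribution $\mu_x$. The averaged vector field $\bar f(x)=\int f(x,y)\,\mu_x(dy)$ is $C^1$ with bounded derivative \cite[Lemmas 5.5 and 5.7, proof of Lemma 5.13]{KM26}.

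\begin{definition}
The \emph{occupation measures} of the slow variable are $\nu_t=\frac1t\int_0^t\delta_{X_s}\,ds$. A \emph{limit measure} is a probability measure that is the weak limit of $\nu_{t_n}$ for some $t_n\to\infty$. A point $x$ is the \emph{statistical limit} of $X$ if $\nu_t\to\delta_x$ weakly, that is, if the fraction of time spent in each neighborhood of $x$ tends to one.
\end{definition}

Our first result needs no rate of decay for $\eps_t$ and no condition on the rank of $\sigma$.

\begin{theorem}\label{th:div}
Let Assumptions~\ref{as:reg} and~\ref{as:eps} hold, let $\sigma$ be constant, and let $(X_0,Y_0)$ have a Lebesgue density. Then, almost surely, every limit measure $\nu$ satisfies
\[
\int\dv\bar f\,d\nu\le0 .
\]
\end{theorem}

The main result states that nothing more can be said about the Hessian at a non-degenerate statistical limit. Fix a smooth odd function $\phi\colon\R\to\R$ with $\phi=1$ on $[1,\infty)$. A $C^2$ function is called \emph{Morse} if its Hessian is invertible at each critical point.

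\begin{theorem}\label{th:main}
Let Assumption~\ref{as:eps} hold with $\liminf_{t\to\infty}\eps_t\log t>0$. For an invertible symmetric matrix $H\in\R^{d\times d}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\tr H\ge0$.
\item[(ii)] There is a system \eqref{eq:fs} with $d_1=d$ that satisfies Assumption~\ref{as:reg}, has a constant $\sigma$ and an initial condition with a density, and has the following properties: $\bar f=-\nabla L$ with $\nabla L(0)=0$ and $D^2L(0)=H$, and $0$ is the statistical limit of $X$ with positive probability.
\item[(iii)] There are a Morse function $L\in C^2(\R^d)$ with $\nabla L(0)=0$, $D^2L(0)=H$ and $L(x)=|x|$ for large $|x|$, a function $L_1\in C_c^\infty(\R^d)$, and a non-empty open set $\cO\subset\R^d$ such that for the system
\begin{align}\label{eq:sg}
\begin{cases}
dX_t=-\big(\nabla L(X_t)+\phi(Y_t)\nabla L_1(X_t)\big)\,dt,\\
dY_t=-\frac1{\eps_t}Y_t\,dt+\frac1{\sqrt{\eps_t}}\,dW_t,
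\end{cases}
\end{align}
started at any point of $\cO\times\R$, the statistical limit of $X$ is almost surely $0$.
\end{enumerate}
\end{theorem}

The system \eqref{eq:sg} is a stochastic gradient flow for the loss $L$, driven by one Ornstein--Uhlenbeck process. The theorem applies, for instance, to $H=\operatorname{diag}(-1,\dots,-1,d-1)$ with $d\ge2$.

\begin{remark}
The function $L$ that we construct is $C^\infty$ if $H$ has at most one negative eigenvalue. We do not know whether it can always be chosen smooth, or whether Theorem~\ref{th:div} holds for non-constant $\sigma$. Statement (iii) concerns time averages, and we do not claim that $X_t\to0$ in probability.
\end{remark}

\section{Limit Points of the Slow Variable}

Theorem~\ref{th:div} adds a condition on $D\bar f$ to the description of limit points in \cite[Corollary 2.3]{KM26}.

\begin{corollary}\label{cor:prob}
Under the assumptions of Theorem~\ref{th:div}, suppose that $X_t\to X_\infty$ in probability on an event $\Omega_0$. Then $\dv\bar f(X_\infty)\le0$ almost surely on $\Omega_0$.
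\end{corollary}

\begin{proof}
The expectation of $\mathbf 1_{\Omega_0}\frac1t\int_0^t\min(1,|X_s-X_\infty|)\,ds$ tends to zero. Along a subsequence we thus have $\nu_t\to\delta_{X_\infty}$ almost surely on $\Omega_0$, and Theorem~\ref{th:div} applies.
\end{proof}

The construction also covers constant learning rates. The limits $t\to\infty$ and $\eps\to0$ then lead to a saddle point in one order and to a minimum in the other.

\begin{corollary}
Let $H$ be invertible and symmetric, with $\tr H\ge0$ and at least one negative eigenvalue. There are $L$, $L_1$, $\cO$ of the form described in Theorem~\ref{th:main}(iii) such that, for all $X_0\in\cO$ and $Y_0\in\R$,
\begin{enumerate}
\item[(i)] the gradient flow of $L$ started at $X_0$ converges to a local minimum;
\item[(ii)] for every constant schedule $\eps_t=\eps>0$, the saddle point $0$ is almost surely the statistical limit of the slow variable in \eqref{eq:sg}.
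\end{enumerate}
\end{corollary}

\begin{proof}
Section~\ref{sec:constr} uses the schedule only through Lemma~\ref{lem:runs}, which applies with $c=1$ to all constant schedules. This gives (ii). Without noise, the trajectory in Step~4 of that section enters $\{6\le s\le7\}$ and converges to the first critical point there, which is a local minimum.
\end{proof}

\section{Applications}

\subsection*{Heavy ball method}
The loss in Theorem~\ref{th:main} is built for the purpose. A single reflection symmetry, however, suffices to give a saddle point a positive share of the time. Write $x=(u,z)\in\R^2$ and $X_t=(U_t,Z_t)$. We consider the heavy ball system of \cite[Section 3]{KM26} with noise of rank one,
\begin{align}\label{eq:hb}
\begin{cases}
dX_t=Y_t\,dt,\\
dY_t=-\frac1{\eps_t}\big(\nabla L(X_t)+Y_t\big)\,dt+\frac1{\sqrt{\eps_t}}\varsigma(X_t)e_1\,dW_t,
\end{cases}
\end{align}
where $W$ is now one-dimensional. The \emph{quasi-potential} on the axis $\{z=0\}$ is
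\[
Q(u)=\int_0^u\frac{2\,\partial_uL(v,0)}{\varsigma(v,0)^2}\,dv .
\]

\begin{assumption}\label{as:hb}
\leavevmode
\begin{enumerate}
\item[(i)] $L$ is a Morse function with bounded first and second derivatives and $L(u,-z)=L(u,z)$. As $|x|\to\infty$, we have $L(x)\to\infty$ and $\liminf|\nabla L(x)|>0$.
\item[(ii)] $\varsigma\in C^1(\R^2)$ is bounded with bounded derivative, and $\inf\varsigma>0$.
\item[(iii)] $Q$ has a unique global minimizer $u_*$, and $x_*=(u_*,0)$ is a saddle point of $L$, so that $b:=-\partial_z^2L(x_*)>0$.
\end{enumerate}
\end{assumption}

Let $V=\sup_{u}\big(\max_{[u,u_*]}Q-Q(u)\big)$, where $[u,u_*]$ is the segment between the two points. This is Hajek's critical depth \cite{Haj88} for $Q$.

\begin{theorem}\label{th:hb}
Let Assumptions~\ref{as:eps} and~\ref{as:hb} hold. Suppose that $\eps_t\log t\to c\in(0,\infty)$ and $4\eps_0\sup|\partial_z^2L|<1$. Start \eqref{eq:hb} at any point with $Z_0\ne0$ and $Y_0=0$. Then the following holds almost surely.
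\begin{enumerate}
\item[(i)] Every limit measure $\nu$ is carried by the local minima and saddle points of $L$. If $c>V$, then
\begin{align}\label{eq:balance}
\sum_{x\in\R\times\{0\}}\nu(\{x\})\,\partial_z^2L(x)=0 ,
\end{align}
so $\nu$ cannot charge a local minimum on the axis without charging a saddle point.
\item[(ii)] Suppose that the only critical points of $L$ are $x_*$, a local maximum, and the global minimum $m$. With $a=\partial_z^2L(m)$, as $t\to\infty$,
\[
\nu_t\longrightarrow
\begin{cases}
\delta_m&\text{if }c<V,\\[1mm]
\dfrac{b}{a+b}\,\delta_m+\dfrac{a}{a+b}\,\delta_{x_*}&\text{if }c>V.
\end{cases}
\]
\end{enumerate}
\end{theorem}

In (ii) the loss has no spurious local minimum. The process finds the minimum when the noise is reduced quickly, and loses a fixed fraction of the time when it is reduced slowly. That fraction depends neither on $\varsigma$ nor on $c$. We do not treat $c=V$.

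For example, let $L(x)=\frac14(|x|^2-7)^2+6u$ for $|x|\le4$. Continue the radial part smoothly, with a slope that is non-decreasing and eventually constant. The critical points are the minimum $(-3,0)$, the maximum $(1,0)$ and the saddle $(2,0)$, and $a=2$, $b=3$. Assumption~\ref{as:hb}(iii) holds once $\varsigma(\cdot,0)$ is small enough on $[\frac32,2]$ compared with its values on $[-3,1]$. For $c>V$, the method then spends two fifths of its time at the saddle point.

\subsection*{Training an energy-based model}
The Langevin training scheme in \cite[Section 3]{KM26} has a constant diffusion matrix, and $\bar f$ is the gradient of the log-likelihood. Under Assumptions~\ref{as:reg} and~\ref{as:eps}, and for an initialization with a density, Corollary~\ref{cor:prob} shows that the log-likelihood has a non-positive Laplacian at any limit in probability of the parameter.

\section{Proofs of the main results}

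Throughout, $C$ denotes a finite constant whose value may change. The following bound is \cite[Lemma 5.6]{KM26} combined with the Markov property: for $s\le t$,
\begin{align}\label{eq:mom}
\E\big[|Y_t|^2\,\big|\,\cF_s\big]^{1/2}\le\exp\Big(-\frac\beta2\int_s^t\frac{dr}{\eps_r}\Big)|Y_s|+C .
\end{align}

\subsection{The divergence bound}\label{sec:div}
The full flow contracts volume at a rate of order $1/\eps_t$, which says nothing about $\bar f$. We therefore measure volume in the slow directions only.

\begin{proof}[Proof of Theorem~\ref{th:div}]
Let $K>0$ bound the first derivatives of $f$ and $g$. Put $\rho=2K/\beta$ and choose $t_0$ with $\eps_{t_0}\rho(1+\rho)<1$.

Subtracting $\int\eps_t^{-1/2}\sigma\,dW_t$ from $Y$ turns \eqref{eq:fs} into a random ODE with a Lipschitz $C^1$ right-hand side. For each noise path, the solutions thus form a flow of $C^1$ diffeomorphisms. In particular $(X_{t_0},Y_{t_0})$ has a density. It is independent of the later increments of $W$, so it suffices to treat the solution started at time $t_0$ from Lebesgue almost every point $(x,y)$.

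Let $(\xi_t,\eta_t)$ be the difference of two solutions with the same noise, or a solution of the linearized equation. Assume $\xi_{t_0}\ne0$ and $\eta_{t_0}=0$. Then $(\xi_t,\eta_t)$ never vanishes, and
\[
|\dot\xi_t|\le K(|\xi_t|+|\eta_t|),\qquad
\eps_t\langle\eta_t,\dot\eta_t\rangle\le K|\xi_t||\eta_t|-\beta|\eta_t|^2 .
\]
At a time with $|\eta_t|=\rho|\xi_t|$ this gives
\[
\frac d{dt}\big(|\eta_t|-\rho|\xi_t|\big)\le K|\xi_t|\Big(\rho(1+\rho)-\frac1{\eps_t}\Big)<0 .
\]
Hence $|\eta_t|<\rho|\xi_t|$ for all $t\ge t_0$. For fixed $y$, the map $x\mapsto X_t$ is therefore injective, $J_t=D_xX_t$ is invertible, and $R_t=(D_xY_t)J_t^{-1}$ satisfies $|R_t|\le\rho$. With all coefficients evaluated at $(X_t,Y_t)$, we have
\begin{align}\label{eq:ric}
\begin{split}
\dot J_t&=A_tJ_t,\qquad A_t:=D_xf+D_yf\,R_t,\\
\eps_t\dot R_t&=D_xg+D_yg\,R_t-\eps_tR_tA_t .
\end{split}
\end{align}
The process $A$ is bounded, and $\det J_t=\exp\int_{t_0}^t\tr A_s\,ds$.

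By injectivity and the change of variables formula, for each noise path, each $y$ and each integer $n>t_0$,
\[
\int_{\R^{d_1}}\mathbf 1_{\{|X_n|\le n^3\}}\det J_n\,dx\le Cn^{3d_1}.
\]
Thus $\sum_nn^{-3d_1-2}\mathbf 1_{\{|X_n|\le n^3\}}\det J_n<\infty$ for almost every $x$. For fixed $(x,y)$, \eqref{eq:mom} gives $\E|X_n|\le Cn$, so almost surely $|X_n|\le n^3$ for all large $n$. By Fubini's theorem, for almost every $(x,y)$,
\begin{align}\label{eq:trA}
\limsup_{t\to\infty}\frac1t\int_{t_0}^t\tr A_s\,ds\le0\qquad\text{almost surely.}
\end{align}

Choose $\varphi_i\in C_c(\R^{d_1})$ with $0\le\varphi_i\uparrow1$. By \eqref{eq:trA} and Lemma~\ref{lem:jac}, almost surely every limit measure satisfies
\[
\int\varphi_i\dv\bar f\,d\nu\le C\int(1-\varphi_i)\,d\nu\qquad\text{for all }i.
\]
The claim follows as $i\to\infty$.
\end{proof}

\subsection{Selection of a saddle point}\label{sec:constr}
We join an unstable axis of the saddle to a stable axis by an invariant curve. The loss has to increase somewhere along this curve, and the noise acts only near that place. Transport along the curve permutes the normal directions cyclically, so that contraction in any direction is eventually used against every unstable one. When there are several unstable directions, a nonlinear shear makes the trajectory leave the saddle along the same axis in each round.

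\begin{proof}[Proof of Theorem~\ref{th:main}]
The system \eqref{eq:sg} satisfies Assumption~\ref{as:reg}, and $\bar f=-\nabla L$ because $\phi$ is odd. So (iii) implies (ii). Theorem~\ref{th:div} with $\nu=\delta_0$ shows that (ii) implies (i).

Assume (i). If $H$ is positive definite, then (iii) holds with $L_1=0$. Otherwise, after an orthogonal change of coordinates, $-H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with
\[
0<\lambda_1\le\dots\le\lambda_k,\qquad\lambda_{k+1},\dots,\lambda_d<0,\qquad\textstyle\sum_j\lambda_j\le0,
\]
where $1\le k<d$. Let $h$ be the constant from Lemma~\ref{lem:runs}.

\underline{Step 1: Weights.}
Put $a_j=\lambda_j/\lambda_1$ and
\[
\alpha_j=\sum_{i\le j}a_i\quad(j\le k),\qquad\alpha_j=-\sum_{i>j}a_i\quad(j>k).
\]
Then $\alpha_1=1$, $\alpha_d=0$, and $\alpha_j>0$ for $j<d$. Moreover,
\begin{align}\label{eq:weights}
\alpha_{j+1}-a_{j+1}\ge\alpha_j\qquad(1\le j<d).
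\end{align}
Indeed, equality holds for $j\ne k$, and for $j=k$ the inequality is the trace condition. If $k\ge2$, then $\alpha_2=1+a_2\ge2$.

\underline{Step 2: The curve.}
Consider the closed polygon that starts at $0$, visits the vertices
\[
10e_j,\qquad10e_j+5e_{j+1},\qquad5e_{j+1}
\]
for $j=1,\dots,d-1$ in this order, and returns to $0$. The three corners with index $j$ lie in the plane spanned by $e_j$ and $e_{j+1}$. Round them off smoothly in that plane, within distance one of the vertices and inside $[0,\infty)^d$. This gives a simple loop $\gamma\colon[0,S]\to[0,\infty)^d$, parametrized by arc length, with $\gamma(s)=se_1$ for $s\le9$ and $\gamma(s)=(S-s)e_d$ for $s\ge S-4$. The loops $\gamma$ and $-\gamma$ meet only at $0$.

Let $N_1,\dots,N_{d-1}$ be the parallel normal frame along $\gamma$ with $N_j(0)=e_{j+1}$, so that $N_j'=-\kappa_j\gamma'$ for some functions $\kappa_j$. The corners with index $j$ turn $N_j$ from $e_{j+1}$ into $\pm e_j$ and leave the other normal vectors unchanged. Hence $N_j=\pm e_j$ on the last segment. In a thin tube around $\gamma([1,S-1])$ we use the coordinates $x=\gamma(s)+\sum_jn_jN_j(s)$. The Euclidean metric then reads
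\begin{align}\label{eq:metric}
\Big(1-\sum_j\kappa_j(s)n_j\Big)^2ds^2+\sum_jdn_j^2 .
\end{align}

\underline{Step 3: The loss.}
On $(-2,2)^d$, set $L(x)=\frac12\langle x,Hx\rangle$. In the tube, set
\[
L=\ell(s)+\frac12\sum_{j<d}q_j(s)n_j^2-\omega(s)\,n_2|n_1|^{\alpha_2},\qquad L_1=-\int_1^sB(r)\,dr,
\]
where the term containing $\omega$ is present only if $k\ge2$. On $[1,2]$ and on $[S-2,S-1]$, the functions $\ell$ and $q_j$ are determined by agreement with the quadratic form, and $\ell'<0$ there. Elsewhere we choose smooth functions as follows.
\begin{enumerate}
\item[(a)] $\ell'<0$ outside a compact subinterval of $(6,7)$. In the interior of this subinterval $\ell'>0$, and at its endpoints $\ell''\ne0$. Moreover, $\ell'=-1$ on $[4,5]$ and $\ell'<-2/h$ on $\{6\}\cup[7,8]$. The increase within $(6,7)$ is adjusted to match the prescribed value of $\ell(S-2)$.
\item[(b)] $B$ has compact support in $(6,7)\cup(7,8)$ and $\int B=0$. It satisfies $B-\ell'\ge2/h$ on $[6,7]$ and $B\le0$ on $[7,8]$.
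\item[(c)] $\omega\ge0$ has compact support in $(4,5)$, and $\int\omega=1$.
\item[(d)] $q_j=0$ on $[4,5]$ and $q_j=\alpha_j$ on $[6,8]$. The integral of $q_j/|\ell'|$ vanishes over $[5,6]$ and over $[8,S-1]$. Over $[1,4]$ it equals $-\log c_j$, where $c_1=\frac18$ and $c_j=\frac14\,32^{-\alpha_j}$ for $j\ge2$.
\end{enumerate}
In the tube around $-\gamma$, define both functions by $L(-x)=L(x)$ and $L_1(-x)=L_1(x)$.

Ignore the $\omega$-term for the moment. If the tubes are thin enough, the critical points of $L$ are $0$ and two points in each tube, and all are non-degenerate. After shrinking the neighborhood of $[-1,1]^d\cup\gamma\cup(-\gamma)$, we can therefore extend $L$ to a smooth Morse function that equals $|x|$ for large $|x|$. For this, take any smooth extension with the latter property and perturb it generically in the remaining compact region.

Finally, multiply $L_1$ and the $\omega$-term by a cutoff function of $n$ that equals one near $n=0$. If its support is small, then $\partial_sL<0$ wherever the $\omega$-term is present, so no critical point is created. Since $\alpha_2\ge2$ whenever this term occurs, $L\in C^2$. By (b), $L_1\in C_c^\infty$.

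\underline{Step 4: One round.}
For $\theta\in(0,1)$, let $E(\theta)$ be the set of $x$ with $|x_d|=1$ that satisfy the following conditions. If $k=1$, we require
\[
0<|x_j|<\theta^{\alpha_j}\quad(1\le j<d).
\]
If $k\ge2$, we require
\[
0<|x_1|<\theta,\qquad\frac12<\frac{|x_2|}{|x_1|^{\alpha_2}}<2,\qquad|x_j|<|x_1|^{\alpha_j}\quad(3\le j<d).
\]
We work on the event of probability one from Lemma~\ref{lem:runs}. We claim that, for all small $\theta$, a trajectory that is at $x\in E(\theta)$ at some time crosses the cube $[-1,1]^d$, runs through one of the tubes, and arrives in $E(\theta/2)$. Below, $o(1)$ refers to $\theta\to0$ and is uniform in $x$, in the starting time and in the noise.

In the cube, $\dot x_j=\lambda_jx_j$. The first coordinate reaches $\pm1$ after time $\lambda_1^{-1}\log(1/|x_1|)$, and by symmetry we may assume that it reaches $+1$. At that time
\[
s=1,\qquad|n_j|=|x_{j+1}|\,|x_1|^{-a_{j+1}} .
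\]
If $k=1$, all $a_{j+1}$ are negative, and \eqref{eq:weights} gives $0<|n_j|<\theta^{\alpha_j}$. If $k\ge2$, we obtain
\begin{align}\label{eq:exit}
\tfrac12|x_1|<|n_1|<2|x_1|,\qquad|n_j|\le|x_1|^{\alpha_j}\quad(j\ge2).
\end{align}
In both cases $n=o(1)$. Each coordinate is monotone, so the trajectory has not left the cube earlier, and it enters the tube.

On $[1,4]$, $[5,6]$ and $[8,S-1]$ there is no noise, and \eqref{eq:metric} gives
\[
\dot s=|\ell'(s)|\,(1+O(|n|)),\qquad\dot n_j=-q_j(s)n_j .
\]
These intervals are crossed in bounded time. By (d), the first multiplies $n_j$ by $c_j(1+o(1))$, and the other two multiply it by $1+o(1)$.

On $[4,5]$, the vector $n$ does not change if $k=1$. If $k\ge2$, then
\[
\dot s=1+o(1),\qquad\dot n_2=\omega(s)|n_1|^{\alpha_2},\qquad\dot n_1=\alpha_2\,\omega(s)\,n_2|n_1|^{\alpha_2-2}\,n_1,
\]
and the other coordinates are constant. So $n_1$ is multiplied by $1+o(1)$, and $n_2$ is increased by $(1+o(1))|n_1|^{\alpha_2}$.

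On $[6,8]$ we have exactly
\[
\dot s=-\ell'(s)+\phi(Y_t)B(s),\qquad\dot n_j=-\alpha_jn_j .
\]
Every $|n_j|$ is non-increasing here, and the ratios $|n_j|/|n_1|^{\alpha_j}$ are preserved, however long the passage takes. The points $s=6,7,8$ can only be crossed to the right. By (a) and (b), a time interval of length $h$ with $Y\ge1$ forces the trajectory out of $[6,7]$, and one with $Y\le-1$ forces it out of $[7,8]$. By Lemma~\ref{lem:runs}, every passage through $[6,8]$ that begins before time $t$ has duration $O(t^{1/3})$.

For $k=1$, the claim now follows from $c_j\le\frac14\,2^{-\alpha_j}$. For $k\ge2$, \eqref{eq:exit} shows that at $s=4$
\[
\tfrac1{32}|x_1|<|n_1|<\tfrac13|x_1|,\qquad|n_j|\le\tfrac13|n_1|^{\alpha_j}\quad(j\ge2).
\]
At $s=S-1$ we therefore have $0<|n_1|<\theta/2$,
\[
\tfrac23-o(1)\le\frac{n_2}{|n_1|^{\alpha_2}}\le\tfrac43+o(1),\qquad|n_j|\le\big(\tfrac13+o(1)\big)|n_1|^{\alpha_j}\quad(j\ge3).
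\]
The position is then $(\pm n_1,\dots,\pm n_{d-1},1)$, which lies in $E(\theta/2)$. This proves the claim for all $\theta\le\theta_0$, where we may take $\theta_0<e^{-\lambda_1}$.

\underline{Step 5: Counting time.}
Let $\cO=\{e^{-tH}x:x\in E(\theta_0),\ 0<t<1\}$. This set is open, because the linear flow is transversal to $\{|x_d|=1\}$. A trajectory started in $\cO$ is in $E(2^{-i}\theta_0)$ after $i$ rounds. Its next passage through the cube takes at least $i\log2/\lambda_1$ units of time. Hence it begins $O(t^{1/2})$ rounds before time $t$.

Fix a neighborhood of $0$. In each round, the time spent in the cube but outside this neighborhood is bounded, since no $\lambda_j$ vanishes. The time spent in the tube is $O(t^{1/3})$. The total time outside the neighborhood up to time $t$ is thus $O(t^{5/6})$, which proves (iii).
\end{proof}

\subsection{The heavy ball method}
Put $\tilde X_t=X_t+\eps_tY_t$ and let $\tilde U_t$ be its first coordinate. Then
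\begin{align}\label{eq:tilde}
d\tilde X_t=-\nabla L(X_t)\,dt+\sqrt{\eps_t}\,\varsigma(X_t)e_1\,dW_t+Y_t\,d\eps_t .
\end{align}
By symmetry, $\partial_zL(x)=z\,\lambda(x)$ with the bounded continuous function
\[
\lambda(u,z)=\int_0^1\partial_z^2L(u,rz)\,dr .
\]
It equals $\partial_z^2L$ on the axis and vanishes at critical points off the axis. So \eqref{eq:balance} says that $\int\lambda\,d\nu=0$.

We use the following standard inequality, valid for a continuous local martingale $M$ with $M_0=0$ and for $\theta,v>0$:
\begin{align}\label{eq:expm}
\P\Big(\sup_t\big(M_t-\tfrac\theta2\langle M\rangle_t\big)\ge v\Big)\le e^{-\theta v}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:hb}]
The statement on the support is Lemma~\ref{lem:hb}(ii) and (iii). Parts (ii) and (iv) of that lemma give
\begin{align}\label{eq:logz}
\int\lambda\,d\nu_t=-\frac1t\log|Z_t|+o(1),\qquad\limsup_{t\to\infty}\frac1t\log|Z_t|\le0 .
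\end{align}

\underline{Step 1: A test function for $c>V$.}
Choose $r>0$ so small that $\lambda<0$ on $[u_*-2r,u_*+2r]\times[-r,r]$. Put $u_1=u_*-r$ and $u_2=u_*-r/2$. For small $r$, the function $Q$ is strictly decreasing on $[u_1,u_*]$, and $Q(u_1)=\min_{(-\infty,u_1]}Q$. We also require the corresponding properties to the right of $u_*$.

For $u\le u_*$, let $\underline Q(u)$ be the minimum of $Q$ over $(-\infty,\min(u,u_1)]$. This function is non-increasing and coincides with $Q$ near $-\infty$, where $Q'$ is negative and bounded away from zero. We have $0\le Q-\underline Q\le V$ on $(-\infty,u_1]$.

Fix $\gamma>0$ with $\gamma_1:=(V+\gamma)/c<1$ and $Q(u_2)\le Q(u_1)-2\gamma$. By smoothing $\underline Q$, we find $q\in C^1$ and $\eta>0$ with $\underline Q-\gamma\le q\le\underline Q$, with $q'\le-\eta$, and with $q=Q$ near $-\infty$. The function $G=Q-q$ on $(-\infty,u_*]$ vanishes near $-\infty$ and satisfies
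\begin{gather*}
G'\ge Q'+\eta,\qquad G\le V+\gamma,\\
G\ge0\text{ on }(-\infty,u_1],\qquad G\le-\gamma\text{ on }[u_2,u_*].
\end{gather*}
Let $\varphi\colon\R\to[0,1]$ be smooth, equal to one on $(-\infty,u_2]$ and supported in $(-\infty,u_*)$. For $T=2^n$, define
\[
p_T=\varphi\,T^{G/c},\qquad\psi_T(u)=\int_u^\infty p_T(v)\,dv .
\]
Then $0\le p_T\le T^{\gamma_1}$, $p_T\ge1$ on $(-\infty,u_1]$, and $0\le\psi_T(u)\le CT^{\gamma_1}+|u|$.

By \eqref{eq:tilde} and It\^o's formula, the $dt$-coefficient of $\psi_T(\tilde U_t)$ for $t\in[T,2T]$ is
\[
p_T(\tilde U_t)\Big[\partial_uL(X_t)-\frac{\eps_t\log T}{2c}\,\varsigma(X_t)^2\,G'(\tilde U_t)\Big]+O(T^{-\gamma/c}).
\]
If $X_t$ is replaced by $(\tilde U_t,0)$ and $\eps_t\log T$ by $c$, the bracket becomes $\frac12\varsigma^2(Q'-G')\le-\frac\eta2\inf\varsigma^2$. The coefficients are Lipschitz, $G'$ is bounded, and $\tilde X_t-X_t\to0$ by Lemma~\ref{lem:hb}(i). Hence there are deterministic $\kappa>0$ and $\delta\in(0,\min(r,|Z_0|))$ such that, almost surely for large $T$, the bracket is at most $-2\kappa$ whenever $|Z_t|\le\delta$ and $\tilde U_t\le u_*$.

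\underline{Step 2: The balance law.}
The martingale part $M$ of $\psi_T(\tilde U)$ satisfies $d\langle M\rangle_t\le CT^{\gamma_1}p_T(\tilde U_t)\,dt$. Fix $\gamma_2\in(\gamma_1,1)$. By \eqref{eq:expm}, for each integer $j\in[T,2T]$ the bound
\[
M_t-M_j\le\kappa\int_j^tp_T(\tilde U_v)\,dv+T^{\gamma_2}\qquad\text{for all }t\in[j,2T]
\]
fails with probability at most $\exp(-T^{\gamma_2-\gamma_1}/C)$. By the Borel--Cantelli lemma, it holds almost surely for all large $T$ and all such $j$. The term $Y_t\,d\eps_t$ in \eqref{eq:tilde} contributes $O(T^{\gamma_1})$, by Lemma~\ref{lem:hb}(i).

Recall that $\tilde U_j=o(T)$. If $|Z|\le\delta$ on $[j,t]$, we conclude that
\[
\kappa\int_j^tp_T(\tilde U_v)\,dv\le\psi_T(\tilde U_j)+O\big(T^{\gamma_2}+T^{1-\gamma/c}\big)=o(T),
\]
uniformly in $j$ and $t$. The same argument applies to the right of $u_*$, after decreasing $\delta$ if necessary. Summing over dyadic blocks, we obtain
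\[
\int_s^t\mathbf 1_{\{|\tilde U_v-u_*|\ge r\}}\,dv=o(t),
\]
uniformly over all $s\le t$ such that $|Z|\le\delta$ on $[s,t]$. By the choice of $r$, this gives $\int_s^t\lambda(X_v)\,dv\le o(t)$ for these intervals.

If $|Z_t|<\delta$, let $s$ be the last time before $t$ with $|Z_s|=\delta$. Lemma~\ref{lem:hb}(iv) gives $\log|Z_t|\ge\log\delta-o(t)$. Together with \eqref{eq:logz}, this shows $\int\lambda\,d\nu_t\to0$ and proves (i).

In the situation of (ii), all three critical points lie on the axis by symmetry. For $c>V$, every limit measure is carried by $\{m,x_*\}$ and satisfies $a\,\nu(\{m\})=b\,\nu(\{x_*\})$. This determines it, and $\nu_t$ converges by tightness.

\underline{Step 3: No late crossings for $c<V$.}
Let $m=(u_m,0)$ and let $(u_o,0)$ be the local maximum. We may assume $u_m<u_o<u_*$, so that $V=Q(u_o)-Q(u_m)$. Choose $c'\in(c,V)$ and $\gamma>0$ with $(1-\gamma)c'>c$. Then choose a small $r>0$ with $Q(u_o-r)-Q(u_m+r)>c'$, and put $I=[u_m+r,u_o-r]$.

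On $I$, the derivative $Q'$ is positive and bounded away from zero. Hence there is a $\delta>0$ such that, almost surely for large $t$, the $dt$-coefficient of $Q(\tilde U_t)$ is at most $-\frac{1-\gamma}2Q'(\tilde U_t)^2\varsigma(X_t)^2$ whenever $\tilde U_t\in I$ and $|Z_t|\le\delta$. The martingale part of $Q(\tilde U)$ has quadratic variation $\eps_tQ'(\tilde U_t)^2\varsigma(X_t)^2\,dt$.

Apply \eqref{eq:expm} from time $s_n=n/\log n$ onward, with $\theta=(1-\gamma)/\eps_{s_n}$ and $v=c'$. The exceptional probabilities are at most $n^{-(1-\gamma)c'/c+o(1)}$ and thus summable. Since $\eps$ is non-increasing, almost surely for large $n$,
\[
Q(\tilde U_t)-Q(\tilde U_{s_n})\le c'+o(1)
\]
as long as $\tilde U\in I$ and $|Z|\le\delta$ on $[s_n,t]$. By Lemma~\ref{lem:hb}(i), the oscillation of $\tilde U$ on $[s_n,s_{n+1}]$ tends to zero. So, after some random time, $\tilde U$ cannot cross $I$ from left to right while $|Z|\le\delta$.

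\underline{Step 4: Confinement for $c<V$.}
The only critical point in the half-plane $\{u\le u_o-r/2\}$ is $m$. Hence $\lambda\ge a/2-C_0|\nabla L|^2$ there, for some $C_0>0$. Call a time $s$ \emph{good} if
\[
C_0\int_s^t|\nabla L(X_v)|^2\,dv\le\frac a4(t-s)\qquad\text{for all }t\ge s .
\]
For $s\in[T,2T]$ and large $T$, this inequality holds for all $t\ge4T$ by Lemma~\ref{lem:hb}(ii). By the Hardy--Littlewood maximal inequality, the times in $[T,2T]$ that are not good therefore have measure at most $C\int_0^{4T}|\nabla L(X_v)|^2\,dv=o(T)$. So the good times have density one.

By \eqref{eq:logz}, every limit measure satisfies $\int\lambda\,d\nu\ge0$. Since $\lambda<0$ at the other two critical points, it charges $m$. Hence there are arbitrarily late good times $s$ with $\tilde U_s<u_m+r$ and $|Z_s|<\delta/3$.

Starting from such a time, and until $\tilde U$ reaches $u_o-r$, the process $X$ stays in the half-plane. Lemma~\ref{lem:hb}(iv) then gives
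\[
\log\frac{|Z_t|}{|Z_s|}\le-\frac a4(t-s)+C\eps_s(1+t-s)\le1,
\]
so $|Z_t|<\delta$. By Step~3, $\tilde U$ never reaches $u_o-r$. Thus $X$ stays in the half-plane forever, and $\nu_t\to\delta_m$.
\end{proof}

\section{Auxiliary Results}

\subsection{Averaging of the slow Jacobian}
Let $\hat Y^{x,y}$ be the frozen process started at $y$. It is shown in \cite[proof of Lemma 5.13]{KM26} that, for some $c_0>0$ and all $x$, $y$ and $r\ge0$,
\begin{align}\label{eq:Dfbar}
\Big|\hat\E\big[D_xf(x,\hat Y_r^{x,y})+D_yf(x,\hat Y^{x,y}_r)D_x\hat Y_r^{x,y}\big]-D\bar f(x)\Big|\le C(1+|y|)e^{-c_0r}.
\end{align}

\begin{lemma}\label{lem:jac}
In the setting of Section~\ref{sec:div}, for every deterministic initial condition at time $t_0$ and every $\varphi\in C_c(\R^{d_1})$,
\[
\frac1t\int_{t_0}^t\varphi(X_s)\big(A_s-D\bar f(X_s)\big)\,ds\longrightarrow0\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
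Denote the bounded integrand by $F_s$, and fix $r,N\ge1$. For large $t$, define $s<t$ by $\int_s^t\eps_v^{-1}dv=r$. Condition on $\cF_s$, assume $|Y_s|\le N$, and pass to the fast time $\int_s^\cdot\eps_v^{-1}dv\in[0,r]$. Then $(X,Y,R)$ solves
\[
X'=O\big(\eps_s(1+|Y|)\big),\quad dY=g\,dv+\sigma\,d\hat W,\quad R'=D_xg+D_yg\,R+O(\eps_s),
\]
where $\hat W$ is a Brownian motion independent of $\cF_s$.

On each event $\{\sup_{[0,r]}|\hat W|\le M\}$, Gr\"onwall's lemma shows that this solution approaches the solution $(x,\hat Y^{x,y},\hat R)$ of the system without the $O$-terms as $s\to\infty$. The convergence is uniform for $(x,y,R_s)$ in compact sets. If $x=X_s$ has distance more than one from the support of $\varphi$, then $F_t=0$ on this event for large $s$.

Both $\hat R$ and $D_x\hat Y^{x,y}$ solve the same linear equation, so dissipativity gives $|\hat R_r-D_x\hat Y^{x,y}_r|\le\rho e^{-\beta r}$. We may assume $c_0\le\beta$. Then \eqref{eq:Dfbar} yields
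\[
\big|\E[F_t\,|\,\cF_s]\big|\le CNe^{-c_0r}+C\,\mathbf 1_{\{|Y_s|>N\}}+o(1),
\]
where the $o(1)$ is deterministic and $C$ does not depend on $r$ or $N$.

Put $\Delta_n=\int_n^{n+1}F_t\,dt$. Since $t-s\to0$, Markov's inequality and \eqref{eq:mom} give
\begin{align}\label{eq:cond}
\big|\E[\Delta_n\,|\,\cF_n]\big|\le CNe^{-c_0r}+C\,\frac{1+|Y_n|}N+o(1).
\end{align}
By \eqref{eq:mom}, $|Y_n|$ is bounded in $L^2$, and $\E[|Y_{n+1}|\,|\,\cF_n]\le\frac12|Y_n|+C$ for large $n$. The strong law for $L^2$-bounded martingale differences therefore gives $\limsup_n\frac1n\sum_{j\le n}|Y_j|\le2C$. The same law and \eqref{eq:cond} show that, almost surely,
\[
\limsup_{n\to\infty}\Big|\frac1n\sum_{j\le n}\Delta_j\Big|\le CNe^{-c_0r}+\frac CN .
\]
Let $r\to\infty$ and then $N\to\infty$.
\end{proof}

\subsection{Long runs of the Ornstein--Uhlenbeck process}

\begin{lemma}\label{lem:runs}
For each $c>0$ there is an $h>0$ with the following property. Let $\eps$ be positive, continuous and non-increasing, with $\eps_t\ge c/\log t$ for large $t$. Let $Y$ be as in \eqref{eq:sg}, with deterministic $Y_0$. Then almost surely, for all large $t$, the interval $[t,t+t^{1/3}]$ contains a subinterval of length $h$ on which $Y\ge1$ and one on which $Y\le-1$.
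\end{lemma}

\begin{proof}
In the fast time $\chi(t)=\int_0^t\eps_s^{-1}ds$, the process becomes a solution of $d\hat Y=-\hat Y\,dv+d\hat W$. There is a $p\in(0,1)$ with two properties. From any point of $[-2,2]$, the process is in $[2,3]$ one time unit later with probability at least $p$. From any point of $[2,3]$, it stays above $1$ for one time unit and ends in $[2,3]$ with probability at least $p$.

Let $\kappa=1/(10\log(1/p))$. Divide $[n,n+n^{1/4}]$ into blocks of length $\lceil\log n\rceil+1+\lceil\kappa\log n\rceil$. Suppose $|\hat Y|\le n$ at the start of a block. After time $\lceil\log n\rceil$, we then have $|\hat Y|\le2$ with probability at least $\frac12$. So the block contains a run above $1$ of length $\kappa\log n$ with conditional probability at least $\frac12p^{2+\kappa\log n}\ge n^{-1/8}$, for large $n$.

The probability that no block contains such a run is therefore at most
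\[
Cn^{1/4-2}+\exp\big(-n^{1/8}/(C\log n)\big),
\]
where the first term accounts for starting values outside $[-n,n]$. This is summable. The same holds for runs below $-1$.

Now take $n=\lceil\chi(t)\rceil$ and note that $t/\eps_0\le\chi(t)\le Ct\log t$. For large $t$, the fast interval $[\chi(t),n+n^{1/4}]$ has slow length at most $\eps_0(1+n^{1/4})\le t^{1/3}$. Each run has slow length at least $\eps_{2t}\,\kappa\log n\ge c\kappa/2=:h$.
\end{proof}

\subsection{A priori bounds for the heavy ball method}

\begin{lemma}\label{lem:hb}
Under the assumptions of Theorem~\ref{th:hb}, the following holds almost surely.
\begin{enumerate}
\item[(i)] $|Y_t|=O(\sqrt{\log t})$, $\int_0^t|Y_s|^2ds=O(t)$, and $\int_0^\infty|Y_s|\,d(-\eps_s)<\infty$. In particular, $\tilde X_t-X_t\to0$.
\item[(ii)] $\int_0^t|\nabla L(X_s)|^2ds=o(t)$ and $|X_t|=o(t)$. The measures $(\nu_t)_{t\ge1}$ are tight, and all limit measures are carried by critical points.
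\item[(iii)] No limit measure charges a local maximum.
\item[(iv)] $Z$ never vanishes, and for $s\le t$
\[
\Big|\log\frac{|Z_t|}{|Z_s|}+\int_s^t\lambda(X_v)\,dv\Big|\le C\eps_s+C\int_s^t\eps_v\,dv .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): In the fast time $v=\chi(t)=O(t\log t)$, the process $Y$ is the sum of a bounded term and $e_1$ times
\[
\int_0^ve^{-(v-w)}\,dN_w=e^{-v}N_v+\int_0^ve^{-(v-w)}(N_v-N_w)\,dw,
\]
where $N$ is a martingale with $d\langle N\rangle_w\le C\,dw$. By \eqref{eq:expm} and the Borel--Cantelli lemma, the oscillation of $N$ on $[j,j+1]$ is $O(\sqrt{\log j})$. This gives the first bound. For the second, It\^o's formula yields
\[
d\big(L(X_t)+\tfrac{\eps_t}2|Y_t|^2\big)\le\big(\tfrac12\varsigma(X_t)^2-|Y_t|^2\big)\,dt+\sqrt{\eps_t}\,\varsigma(X_t)\langle Y_t,e_1\rangle\,dW_t .
\]
Here $L$ is bounded below, and the martingale is $o(\int_0^t|Y_s|^2ds)+O(1)$. The third bound follows from $\sup_t\E|Y_t|<\infty$.

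(ii): By \eqref{eq:tilde}, It\^o's formula and (i),
\[
L(\tilde X_t)=-\int_0^t|\nabla L(X_s)|^2\,ds+o(t).
\]
Since $L$ is bounded below, the integral is $o(t)$. Then \eqref{eq:tilde} gives $\tilde X_t=o(t)$. Finally, $L$ has finitely many critical points, and $|\nabla L|$ is bounded away from zero outside each neighborhood of this set.

(iii): Let $o$ be a local maximum. Choose a ball $D$ around $o$ and $\mu>0$ such that $-\langle x-o,\nabla L(x)\rangle\ge\mu|x-o|^2$ on $D$. Let $\varphi\in C_c^\infty$ equal one on $D$ and have no other critical point of $L$ in its support. Put $A=2\sup\varsigma^2/\mu$ and, for $T=2^n$,
\[
F_T(x)=\varphi(x)\log\big(|x-o|^2+A\eps_T\big).
\]
Then $|F_T|=O(\log\log T)$ and $|\nabla F_T|\le C\eps_T^{-1/2}$.

Apply It\^o's formula to $F_T(\tilde X_t)$ on $[T,2T]$. The martingale has a bounded integrand, so its increment is almost surely $o(T)$. By (i), the term $Y_t\,d\eps_t$ contributes $o(T)$, and so does replacing $\nabla L(X_t)$ by $\nabla L(\tilde X_t)$. After this replacement, the $dt$-coefficient on $\{\tilde X_t\in D\}$ is, with $w=\tilde X_t-o$, at least
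\[
\frac{2\mu|w|^2+\eps_t\varsigma^2}{|w|^2+A\eps_T}-\frac{2\eps_t\varsigma^2|w|^2}{(|w|^2+A\eps_T)^2}\ge\frac{\mu|w|^2+\eps_t\varsigma^2}{|w|^2+A\eps_T}.
\]
This is bounded away from zero, since $\eps_{2T}/\eps_T\to1$. On $\operatorname{supp}\varphi\setminus D$ the coefficient is bounded, and the time spent there is $o(T)$ by (ii). Hence the time spent in $D$ is also $o(T)$.

(iv): Let $K=\sup|\partial_z^2L|$, so that $|\lambda|\le K$. As long as $Z\ne0$, the quotient $\zeta=\dot Z/Z$ solves
\[
\eps_t\dot\zeta_t=-\lambda(X_t)-\zeta_t-\eps_t\zeta_t^2,\qquad\zeta_0=0 .
\]
The right-hand side is negative at $\zeta=2K$. It is positive at $\zeta=-2K$ because $4\eps_0K<1$. So $|\zeta|\le2K$, and $Z$ never vanishes. Integrating the equation gives
\[
\log\frac{|Z_t|}{|Z_s|}+\int_s^t\lambda(X_v)\,dv=-\int_s^t\eps_v\zeta_v^2\,dv-\int_s^t\eps_v\,d\zeta_v .
\]
By integration by parts and the monotonicity of $\eps$, the last integral is at most $6K\eps_s$ in absolute value.
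\end{proof}

\end{document}
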